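# Trajectories of First-Order Methods: Long Steps, Curvature and Degeneracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we describe the eventual trajectory of Forward–Backward and Douglas–Rachford splitting on convex problems that need be neither polyhedral nor non-degenerate, when convergence is linear but not superlinear. For Forward–Backward with a semi-algebraic regulariser and a Hölder continuous Hessian, the angle between consecutive steps converges for every step-size in $]0,2/L[$. Its limit is zero up to $1/L$, and can be any angle in $]0,\pi[$ beyond it. For Douglas–Rachford, we treat a class of functions that contains the nuclear norm, total variation and semidefinite constraints. The trajectory is asymptotically a sum of spirals whenever the rate lies in an explicit interval, which is determined by the curvatures and cannot be enlarged. We also give conditions under which two-term linear prediction gains a geometric factor.**

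## I. Introduction

A first-order method generates a fixed-point sequence $z_{k+1}=\mathcal F(z_k)$, and the shape of this sequence decides how it can be extrapolated. Poon and Liang [1, Theorem II.1] describe the shape for locally polyhedral problems. They state that Forward–Backward splitting (FB) approaches a straight line and Douglas–Rachford splitting (DR) a spiral, with a turning angle that converges geometrically.

Their detailed treatment [2] uses partial smoothness and a non-degeneracy condition. When the linearised iteration has complex eigenvalues, it also requires local polyhedrality [2, Remark 3.2]. The underlying linear analysis of DR is due to [3], [4] for subspaces and [5] for partly smooth functions. More recently, Liu, Lu and Ge [6] removed non-degeneracy for the Primal–Dual method on linear programs. Bégout et al. [7] proved directional convergence of gradient descent on generic smooth functions.

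We extend both halves of the theorem of [1], without any non-degeneracy condition.

- For FB with a semi-algebraic regulariser and a Hölder continuous Hessian, the angle converges over the whole step-size range (Theorem II.1). This includes the choice $1.95/L$ made in the experiments of [1], for which the trajectory can be a zigzag.
- For DR on functions that are conic-quadratic (Definition II.2), every rate in a sharp interval forces a spiral (Theorem II.3). Curvature and degeneracy may occur together.

Both theorems concern linear convergence. They make no claim about sublinear or superlinear sequences. Proofs are collected in the appendix.

## II. Trajectories beyond polyhedral problems

Let $R,F$ be proper, convex and lower semi-continuous on $\mathbb R^n$, and consider
$$\min_{x\in\mathbb R^n}R(x)+F(x).\tag{$\mathcal P$}$$
We assume that $\partial R+\partial F$ has a zero, so that the iterations below converge [8]. Write $z_k=x_k$ for FB, let $z^\star$ be the limit of $z_k$, and set
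$$v_k=z_k-z_{k-1},\qquad\theta_k=\angle(v_k,v_{k-1}),\qquad\rho=\limsup_k\|z_k-z^\star\|^{1/k}.$$
If $\rho>0$, no $v_k$ vanishes and $\theta_k$ is well defined. Throughout, $\eta$ denotes some number in $]0,1[$.

### A. Forward–Backward splitting

Let $\nabla F$ be $L$-Lipschitz and
$$x_{k+1}=\mathrm{prox}_{\gamma R}(x_k-\gamma\nabla F(x_k)),\qquad\gamma\in]0,2/L[.$$

**Theorem II.1.** *Suppose that, around $x^\star$, $R$ is semi-algebraic and $F$ has a Hölder continuous Hessian. Suppose also that $0<\rho<1$. Then:*

1. *The directions of $x_{2k}-x^\star$ and of $x_{2k+1}-x^\star$ converge, and $\theta_k$ converges to some $\theta\in[0,\pi]$.*
2. *If $\rho>\gamma L-1$, and in particular if $\gamma\le1/L$, then $\theta=0$.*
3. *If the directional derivative of $\mathrm{prox}_{\gamma R}$ at $x^\star-\gamma\nabla F(x^\star)$ is piecewise linear, then $\theta_k-\theta=O(\eta^k)$. This holds when $R$ is locally polyhedral.*

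Example IV.2 realises every $\theta\in]0,\pi[$ for every $\gamma L\in]1,2[$, with $R$ polyhedral and $F$ quadratic. The straight-line statement of [1] therefore needs a restriction such as the one in item 2.

### B. Douglas–Rachford splitting

Now let both functions be possibly non-smooth. For $\gamma>0$, consider
$$x_k=\mathrm{prox}_{\gamma F}(z_k),\qquad z_{k+1}=z_k+\mathrm{prox}_{\gamma R}(2x_k-z_k)-x_k.$$
Then $z^\star=x^\star+\gamma g^\star$, where $g^\star\in\partial F(x^\star)$ and $-g^\star\in\partial R(x^\star)$.

For a closed convex cone $K$, denote by $K^\circ$ its polar and by $T=K\cap(-K)$ its lineality space. The lineality space of $K^\circ$ is $K^\perp$.

**Definition II.2.** The function $R$ is *conic-quadratic* at $x$ for $g\in\partial R(x)$ if there exist a closed convex cone $K$, a symmetric matrix $H$ with $\langle Ha,a\rangle\ge0$ on $K$, and $\alpha>0$ such that
$$\mathrm{dist}\big((a,\xi),K\times K^\circ\big)\le o\big(\mathrm{dist}((a,\xi),T\times K^\perp)\big)+O\big(\|(a,\xi)\|^{1+\alpha}\big)$$
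as $(a,\xi)\to0$ with $g+Ha+\xi\in\partial R(x+a)$. Its *curvature* $\kappa$ is the least non-negative number with $\langle Ha,a\rangle\le\kappa\|a\|^2$ on $K$.

Proposition IV.1 verifies this property for the regularisers used in [1], at every point and for every subgradient. The cone $K$ need not be a subspace, which is how degeneracy enters.

Suppose that $F$ and $R$ are conic-quadratic at $x^\star$ for $g^\star$ and $-g^\star$ respectively, with a common exponent $\alpha$. For $i\in\{F,R\}$, let $P_i$ be the orthogonal projector onto $T_i$, and put
$$s_i=\gamma\kappa_i,\qquad J_i=P_i(\mathrm{Id}+\gamma P_iH_iP_i)^{-1}P_i,\qquad M=\tfrac12\big(\mathrm{Id}+(2J_R-\mathrm{Id})(2J_F-\mathrm{Id})\big),$$
$$\lambda_-=\max\Big\{\frac{s_F}{1+s_F},\frac{s_R}{1+s_R}\Big\},\qquad\lambda_+=\frac{1+s_Fs_R}{(1+s_F)(1+s_R)}.$$
The interval $]\lambda_-,\lambda_+[$ is non-empty exactly when $s_F,s_R<1$. It equals $]0,1[$ when both curvatures vanish, as they do for polyhedral functions.

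**Theorem II.3.** *In this conic-quadratic setting, suppose that $\lambda_-<\rho<\lambda_+$, and let $\sigma_0=\max\{\lambda_-,\rho^{1+\alpha}\}<\rho$. Then:*

1. *There is a vector $w\neq0$ in the spectral subspace of the non-real eigenvalues of $M$ such that, for every $\sigma\in]\sigma_0,\rho[$,*
$$z_k-z^\star=M^kw+O(\sigma^k).$$
*The angle $\theta_k$ differs from that of the sequence $M^kw$ by $O((\sigma/\rho)^k)$, and $\liminf_k\theta_k>0$.*
2. *If the eigenvalues of $M$ of modulus $\rho$ form one semisimple pair $\rho e^{\pm i\psi}$, there are linearly independent $p,q$ with*
$$z_k-z^\star=\rho^k\big(\cos(k\psi)\,p+\sin(k\psi)\,q+O(\eta^k)\big).$$
*The angle $\theta_k$ converges if and only if $p\perp q$ and $\|p\|=\|q\|$.*
3. *If $P_iH_iP_i=0$ for $i\in\{F,R\}$, then item 2 applies. Moreover, $\rho=\cos\omega$ and $\theta_k-\omega=O(\eta^k)$ for a principal angle $\omega\in]0,\pi/2[$ between $T_R$ and $T_F$.*

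Item 3 is the logarithmic spiral of [1]. The angle $\omega$ is the smallest principal angle represented in $w$, so it may exceed the Friedrichs angle. Curvature can make the spiral elliptical (Example IV.3). At either endpoint of the interval the spiral can disappear (Example IV.4).

For feasibility problems we can also prove the linear convergence that the theorem requires. Under a relative interior condition this is known [9]. The next statement assumes no constraint qualification and no regularity of the boundaries.

**Corollary II.4.** *Let $R,F$ be the indicator functions of closed convex sets $C_R,C_F$ with a common point. Then one of the following holds:*

1. *$g^\star$ is the normal of a hyperplane that separates $C_R$ and $C_F$ and does not contain both;*
2. *$\rho=0$;*
3. *$\rho=\cos\omega$ and $\theta_k-\omega=O(\eta^k)$, where $\omega\in]0,\pi/2[$ is a principal angle between the lineality spaces of the two tangent cones at $x^\star$.*

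## III. Consequences for linear prediction

Let $c_k\in\mathbb R^2$ minimise $\|v_k-c_{k,1}v_{k-1}-c_{k,2}v_{k-2}\|$, and set
$$y_k=\frac{z_k-c_{k,1}z_{k-1}-c_{k,2}z_{k-2}}{1-c_{k,1}-c_{k,2}}.$$
This is one prediction step of [1] with two terms and infinite horizon, that is, minimal polynomial extrapolation [10]. It is applied here to the unaccelerated sequence.

**Corollary III.1.** *Assume either the hypotheses of Theorem II.1(3) with $\theta\in]0,\pi[$, or those of Theorem II.3(2). Then $y_k$ is well defined for large $k$, and*
$$\|y_k-z^\star\|=O(\eta^k\|z_k-z^\star\|).$$

Two terms are thus enough to follow these zigzags and elliptical spirals.

## IV. Examples

The second class below is a form of the decomposable functions of Shapiro [11].

**Proposition IV.1.**

1. *The indicator function of a closed convex set $C$ is conic-quadratic at $x\in C$ for every $g$ such that $\langle g,\cdot\rangle$ is constant on $C$. Here $K$ is the tangent cone and $H=0$.*
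2. *Suppose that $R=f+\varphi\circ G$ around $x$, where $f,G$ are $C^3$, $G(x)=0$, $G'(x)$ is surjective, and $\varphi$ is proper, closed and sublinear. Then $R$ is conic-quadratic at $x$ for every $g\in\partial R(x)$, with $\alpha=1$.*

Item 2 covers the following functions.

- **Locally polyhedral functions.** Take $f$ constant, $G(y)=y-x$ and $\varphi=R'(x;\cdot)$. Then $H=0$.
- **Sums $\sum_j\|D_jy\|$,** such as the group Lasso and isotropic total variation. Take $G(y)=y-x$. The terms with $D_jx\ne0$ form $f$, and the others form $\varphi$.
- **The nuclear norm at a matrix of rank $r$.** Let $f$ be the sum of the $r$ largest singular values and $\varphi$ the nuclear norm. Take $G(Y)=U(Y)^TYV(Y)$, where $U(Y),V(Y)$ are smooth orthonormal bases of the complements of the leading singular subspaces.
- **The indicator of the semidefinite cone.** Use the same construction with eigenspaces, $f=0$, and $\varphi$ the indicator of the smaller semidefinite cone.

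**Example IV.2 (every angle occurs for FB).** Let $0<\lambda\le\mu<1$, $\beta\in]0,\pi/2[$ and $u_\pm=(\cos\beta,\pm\sin\beta)$. Let $R$ be the indicator of the cone generated by $u_\pm$, and take
$$F(x)=\tfrac12\big((1-\lambda)x_1^2+(1+\mu)x_2^2\big),\qquad\gamma=1,$$
so that $\gamma L=1+\mu$. One step maps $u_\pm$ to $\rho u_\mp$, where $\rho=\lambda\cos^2\beta+\mu\sin^2\beta$. Starting from $u_+$, we obtain
$$\tan\frac{\theta_k}2=\frac{1+\rho}{1-\rho}\tan\beta.$$
As $\beta$ varies, this gives every angle in $]0,\pi[$. For $\lambda=\mu$ we have $\rho=\gamma L-1$, so the threshold in Theorem II.1(2) is sharp.

**Example IV.3 (an elliptical spiral).** Let $F(x)=\frac\kappa2x_1^2+\iota_{\{x_2=0\}}(x)$ and $R=\iota_{\{x_1=x_2\}}$, with $s=\gamma\kappa\in]0,1[$. Then DR is the linear map
$$M=\frac12\begin{bmatrix}1&-1\\ r&1\end{bmatrix},\qquad r=\frac{1-s}{1+s}.$$
Every non-zero orbit has rate $(2+2s)^{-1/2}\in]\lambda_-,\lambda_+[$. As $M$ is not a multiple of a rotation, $\theta_k$ does not converge, however small the curvature is.

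**Example IV.4 (the interval is sharp).** Let $s_F,s_R\in[0,1[$, not both zero. On $\mathbb R$, take $F=\frac{\kappa_F}2x^2$, $R=\frac{\kappa_R}2x^2$ and $z_0>0$. Adding the constraint $x\ge0$ to $F$ gives $z_{k+1}=\lambda_+z_k$. Adding instead the constraint $x\le0$ to the function of smaller curvature gives $z_{k+1}=\lambda_-z_k$. In both cases $\theta_k=0$ for all $k$.

## Appendix

We write $h_k=z_k-z^\star$. The constant $C$ may change from line to line.

### A. Proof of Theorem II.1

We view FB as a perturbed non-linear power method. Monotonicity of the growth factor in such methods is classical [12], and Step 3 adapts the Łojasiewicz argument of [13]. Besides basic facts on semi-algebraic functions [14], we use two results.

- **(Ł)** [15, Lemma 6 and Appendix] Let $\Lambda$ be proper, lower semi-continuous, semi-algebraic and zero on a compact set $\Omega$. There is $\chi\in[1/2,1[$ such that $\Lambda^\chi\le C\,\mathrm{dist}(0,\partial\Lambda)$ at all points near $\Omega$ where $\Lambda$ is positive and small.
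- **(R)** [16] If the graph of $\Gamma$ is a finite union of polyhedra, then $\mathrm{dist}(u,\Gamma^{-1}(0))\le C\|g\|$ whenever $g\in\Gamma(u)$ and $\|g\|$ is small.

*Step 1: the homogeneous model.* The map
$$\Pi(h)=\mathrm{prox}_{\gamma R}(x^\star-\gamma\nabla F(x^\star)+h)-x^\star$$
is non-expansive, vanishes at $0$, and is semi-algebraic near $0$. A bounded semi-algebraic curve has a limit, so $D(h)=\lim_{t\downarrow0}\Pi(th)/t$ exists. By non-expansiveness, the convergence is uniform on the unit ball. The uniform error is semi-algebraic in $t$, hence $O(t^\alpha)$ for some $\alpha>0$.

Put $A=\mathrm{Id}-\gamma\nabla^2F(x^\star)$, so that $\|A\|\le1$. Decreasing $\alpha$ if necessary, we have
$$h_{k+1}=t_{k+1}+e_{k+1},\qquad t_{k+1}=D(Ah_k),\qquad\|e_{k+1}\|\le C\|h_k\|^{1+\alpha}.$$

As a locally uniform limit of non-expansive gradients of convex functions, $D$ is one too. By homogeneity its potential is $\frac12\langle D(h),h\rangle$. Let $Q$ be the conjugate of this potential. Then $\partial Q=D^{-1}$, and $Q$ is semi-algebraic, $1$-strongly convex and positively $2$-homogeneous. The function $N=\sqrt{2Q}$ satisfies $N\ge\|\cdot\|$. The subgradient inequality along rays gives
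$$g\in\partial Q(t),\ N(u)=1\quad\Longrightarrow\quad\langle g,t\rangle=N(t)^2,\quad\langle g,u\rangle\le N(t).\tag{1}$$

Set $N_k=N(t_k)$. By (1), $\|t_k\|\le N_k\le\|h_{k-1}\|$. Whenever $N_k>0$, define
$$u_k=t_k/N_k,\qquad r_k=N_{k+1}/N_k,\qquad d_k=Ae_k/N_k.$$
If also $N_{k+1}>0$, put $\beta_k=\langle Au_k,u_{k+1}\rangle$. Then
$$Au_k+d_k\in r_k\,\partial Q(u_{k+1}),\qquad|r_k-\beta_k|\le\|d_k\|.\tag{2}$$
Apply (1) to $Ah_{k+1}\in\partial Q(t_{k+2})$ and $u_k$. Since $A$ is symmetric,
$$r_{k+1}\ge\beta_k-\|d_{k+1}\|\ge r_k-\|d_k\|-\|d_{k+1}\|.\tag{3}$$

*Step 2: the growth factor converges.* As $\rho>0$, there is $c\in]0,1[$ with $\|h_{k+1}\|\ge c\|h_{k-1}\|$ for infinitely many $k$. Fix such a $k$, sufficiently large. Since $\|h_j\|$ is non-increasing, we have $N_k,N_{k+1}\ge\frac c2\|h_{k-1}\|$ and $r_k\ge c/2$.

We claim that, for all $j\ge k$,
$$r_j\ge c/4,\qquad\|h_{j-1}\|\le8N_j/c.$$
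Suppose this holds up to $j$. Then $\|h_j\|\le N_j+\|e_j\|\le2N_j\le8N_{j+1}/c$. Hence $\|d_i\|\le(8C/c)\|h_{i-1}\|^\alpha$ for $k\le i\le j+1$. Because $\rho<1$, these bounds sum to at most $c/8$ when $k$ is large. Now (3) gives $r_{j+1}\ge c/4$, which proves the claim.

It follows that $\|d_k\|\le\|e_k\|/N_k=O(\nu^k)$ for some $\nu\in]0,1[$. By (2) and (3), $r_k$ is bounded and converges. Its limit is $\rho$, since $N_k$ is comparable to $\|h_{k-1}\|$. Thus $\beta_k\to\rho$ as well.

*Step 3: the even and odd directions converge.* Let $\Delta_k=\|u_{k+1}-u_{k-1}\|$. Strong convexity, (2) and $Q(u_{k-1})=Q(u_{k+1})$ give
$$\beta_k-\beta_{k-1}\ge\tfrac12r_k\Delta_k^2-2\|d_k\|.$$
Summing, we obtain
$$E_k:=\nu^k+\sum_{j>k}\Delta_j^2\le C\big((\rho-\beta_k)_++\nu^k\big).\tag{4}$$

Consider $\Lambda(u,u')=\rho Q(u)+\rho Q(u')-\langle Au,u'\rangle$, for which $\Lambda(u_k,u_{k+1})=\rho-\beta_k$. Use (2) at $k-1$ and $k$, together with $|r_k-r_{k-1}|\le\Delta_k+C\nu^k$. This yields
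$$\mathrm{dist}\big(0,\partial\Lambda(u_k,u_{k+1})\big)\le C\big(\Delta_k+|\rho-\beta_k|+\nu^k\big).\tag{5}$$
The graph of $\partial Q$ is closed, so every cluster point of $(u_k,u_{k+1})$ is critical for $\Lambda$. By (1), $\Lambda$ vanishes at all its critical points.

Apply (Ł) on the cluster set. Since $\chi<1$, the term $\rho-\beta_k$ in (5) can be absorbed when it is positive. Hence $(\rho-\beta_k)_+^\chi\le C(\Delta_k+\nu^k)$. With $\delta_k=(E_{k-1}-E_k)^{1/2}\ge\Delta_k$, inequality (4) and $\chi\ge1/2$ give
$$E_k^\chi\le C\delta_k.\tag{6}$$
By concavity, $\delta_{k+1}^2\le C\delta_k(E_k^{1-\chi}-E_{k+1}^{1-\chi})$. Therefore
$$\delta_{k+1}\le\tfrac12\delta_k+C(E_k^{1-\chi}-E_{k+1}^{1-\chi}),$$
and $\sum_k\Delta_k<\infty$. So $u_{2k}\to u$ and $u_{2k+1}\to u'$ for some $u,u'$.

*Step 4: the angle.* Passing to the limit in (2) gives
$$Au\in\rho\,\partial Q(u'),\qquad Au'\in\rho\,\partial Q(u),\qquad\langle Au,u'\rangle=\rho.$$
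By (1), $N(u)=N(u')=1$. Since $h_k/N_k=u_k+O(\nu^k)$, the vectors $v_{k+1}/N_k$ tend to $\rho u'-u$ for even $k$ and to $\rho u-u'$ for odd $k$. Both limits are non-zero, as $\rho<1$. For either parity,
$$\theta_k\to\theta=\angle(\rho u'-u,\rho u-u').$$
This proves item 1.

Strong monotonicity of $\partial Q$ gives
$$\rho\|u-u'\|^2\le-\langle A(u-u'),u-u'\rangle\le(\gamma L-1)\|u-u'\|^2.$$
If $\rho>\gamma L-1$, then $u=u'$, which proves item 2.

If $D$ is piecewise linear, (R) applies to $\partial\Lambda$. For small $g\in\partial\Lambda(\mathbf u)$, take a critical point $\bar{\mathbf u}$ with $\|\mathbf u-\bar{\mathbf u}\|\le C\|g\|$. Since $\Lambda+\frac12\|\cdot\|^2$ is convex and $\Lambda(\bar{\mathbf u})=0$,
$$\Lambda(\mathbf u)\le\|g\|\|\mathbf u-\bar{\mathbf u}\|+\tfrac12\|\mathbf u-\bar{\mathbf u}\|^2\le C\|g\|^2.$$
We may thus take $\chi=1/2$, and (6) shows that $E_k$ decays geometrically. Then $u_{2k}$, $u_{2k+1}$ and $r_k$ converge geometrically, and so does $\theta_k$. ∎

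### B. Proof of Theorem II.3

The degenerate components lie approximately in pointed cones, so they cannot cancel under positive averaging. Their decay rate must therefore behave like a real eigenvalue. This is the principle behind Pringsheim's theorem, and [6] uses it for linear programs through generating functions. Our cone relations are only approximate, so we use localised weights instead. The following lemma excludes the real eigenvalue.

**Lemma B.1.** *Let $\lambda\in]\lambda_-,\lambda_+[$, and suppose that*
$$a'+b'=a-b,\qquad a'+b=\lambda(a+b),\qquad\langle a,b\rangle\le s_F\|a\|^2,\qquad\langle a',b'\rangle\le s_R\|a'\|^2.$$
*Then $a=b=a'=b'=0$.*

*Proof.* The equalities give $(1-\lambda)b=\lambda a-a'$ and $(1-\lambda)b'=(1-2\lambda)a+\lambda a'$. With $m_i=\lambda-(1-\lambda)s_i>0$, the inequalities become
$$m_F\|a\|^2\le\langle a,a'\rangle,\qquad m_R\|a'\|^2\le(2\lambda-1)\langle a,a'\rangle.$$
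If $a=0$, all four vectors vanish. Otherwise $\langle a,a'\rangle>0$, and multiplying the inequalities gives $m_Fm_R\le2\lambda-1$ by Cauchy–Schwarz. This contradicts
$$m_Fm_R-(2\lambda-1)=(1-\lambda)(1+s_F)(1+s_R)(\lambda_+-\lambda)>0.\qquad∎$$

*Step 1: linearisation up to the degenerate components.* Set
$$a_k=x_k-x^\star,\quad b_k=h_k-a_k,\quad a_k'=\mathrm{prox}_{\gamma R}(2x_k-z_k)-x^\star,\quad b_k'=a_k-b_k-a_k'.$$
Then $g^\star+b_k/\gamma\in\partial F(x^\star+a_k)$ and $-g^\star+b_k'/\gamma\in\partial R(x^\star+a_k')$. Also,
$$h_k=a_k+b_k,\qquad a_k'+b_k'=a_k-b_k,\qquad h_{k+1}=a_k'+b_k.\tag{7}$$

Write $b_k=\gamma(H_Fa_k+\xi_k)$ and $b_k'=\gamma(H_Ra_k'+\xi_k')$. Let $Y_k=(a_k,\xi_k,a_k',\xi_k')$, which is $O(\|h_k\|)$. Let $\mathcal L$ be the lineality space of
$$\mathcal K=K_F\times K_F^\circ\times K_R\times K_R^\circ,$$
and put $\tau_k=\mathrm{dist}(Y_k,\mathcal L)$. By Definition II.2,
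$$\mathrm{dist}(Y_k,\mathcal K)\le o(\tau_k)+O(\|h_k\|^{1+\alpha}).\tag{8}$$

Projecting $h_k=a_k+\gamma H_Fa_k+\gamma\xi_k$ onto $T_F$ gives $a_k=J_Fh_k+O(\tau_k)$. Likewise, $a_k'=J_R(a_k-b_k)+O(\tau_k)$. Hence, for a fixed linear map $Z$,
$$Y_k=Zh_k+O(\tau_k),\qquad h_{k+1}=Mh_k+e_k,\qquad e_k=O(\tau_k).\tag{9}$$

Since $0\preceq J_i\preceq\mathrm{Id}$, the spectrum of $M$ lies in the disc $|\zeta-\frac12|\le\frac12$. It also avoids $]\lambda_-,\lambda_+[$. Indeed, suppose $Mh=\lambda h$ with $\lambda$ in this interval. The vectors $a=J_Fh$, $b=h-a$, $a'=J_R(a-b)$ and $b'=a-b-a'$ satisfy $\langle a,b\rangle=\gamma\langle H_Fa,a\rangle$ and $\langle a',b'\rangle=\gamma\langle H_Ra',a'\rangle$. Lemma B.1 then gives $h=0$.

Our aim is to show that
$$\lambda:=\limsup_k\tau_k^{1/k}\le\sigma_0.\tag{10}$$
Suppose not, and choose $\sigma_0<\lambda_1<\lambda\le\rho<\lambda_2<\lambda_+$.

*Step 2: a positive filter removes the rotations.* Each non-real eigenvalue $\zeta$ of $M$ has a power $\zeta^l$ with non-positive real part. The polynomial
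$$t^{2l}-2\,\mathrm{Re}(\zeta^l)\,t^l+|\zeta|^{2l}$$
has non-negative coefficients and vanishes at $\zeta$. Let $\pi(t)=\sum_{j=0}^d\pi_jt^j$ be the product of the $n$-th powers of these polynomials. Then $\pi_j\ge0$, $\pi_0>0$, and $\pi(M)$ annihilates the non-real spectral subspace. For any sequence, write $\tilde h_k=\sum_j\pi_jh_{k+j}$.

Use superscripts $-$ and $+$ for the spectral components belonging to $[0,\lambda_-]$ and $[\lambda_+,1]$. By (9) and $\rho<\lambda_+$,
$$h_k^-=M^kh_0^-+\sum_{j<k}M^{k-1-j}e_j^-,\qquad h_k^+=-\sum_{j\ge k}M^{k-1-j}e_j^+.$$
Moreover, $\tilde h_k=\pi(M)(h_k^-+h_k^+)+O(\tau_k+\dots+\tau_{k+d})$. Consequently,
$$\|\tilde h_k\|+\|\tilde Y_k\|\le C\Big(\lambda_1^k+\sum_{j<k}\lambda_1^{k-j}\tau_j+\sum_{j\ge k}\lambda_2^{k-j}\tau_j\Big).\tag{11}$$

*Step 3: averaging.* Fix $\varepsilon_0>0$ with $\lambda_1e^{\varepsilon_0}<\lambda$ and $\lambda e^{\varepsilon_0}<\lambda_2$. For $\varepsilon\in]0,\varepsilon_0]$ and $m\in\mathbb N$, define
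$$\mu_k=\lambda^{-k}e^{-\varepsilon|k-m|},\qquad W=\sum_{k\ge0}\mu_k\tau_k<\infty.$$
For fixed $\varepsilon$, let $m\to\infty$ along a subsequence with $\tau_m^{1/m}\to\lambda$. Then $W\ge\lambda^{-m}\tau_m=e^{o(m)}$, whereas $\sum_k\mu_k\lambda_1^k=O(e^{-\varepsilon m})$. In particular, $\mu_k=o(W)$ for each fixed $k$. Since $\|h_k\|^{1+\alpha}=O(\lambda_1^k)$, estimate (8) gives
$$\sum_k\mu_k\,\mathrm{dist}(Y_k,\mathcal K)=o(W).\tag{12}$$

The weights satisfy $\mu_k\le\mu_j\lambda^{j-k}e^{\varepsilon|j-k|}$. Summing geometric series in (11), we get
$$\sum_k\mu_k\big(\|\tilde h_k\|+\|\tilde Y_k\|\big)\le(C+o(1))W,\tag{13}$$
with $C$ independent of $\varepsilon$. The average $\bar Y=W^{-1}\sum_k\mu_k\tilde Y_k$ is therefore bounded. The distance to a convex cone is sublinear, so (12) gives $\mathrm{dist}(\bar Y,\mathcal K)\to0$.

This average stays away from zero. The cone $\mathcal K\cap\mathcal L^\perp$ is closed and pointed, so there is a linear form $\ell$ with $\ell\ge\mathrm{dist}(\cdot,\mathcal L)$ on $\mathcal K$. Thus $\ell(Y_k)\ge\tau_k-C\,\mathrm{dist}(Y_k,\mathcal K)$, and (12) gives
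$$\ell(\bar Y)\ge\pi_0-o(1).$$

Finally, $\mu_{k-1}=\lambda e^{\pm\varepsilon}\mu_k$. By (13),
$$\sum_{k\ge0}\mu_k(\tilde h_{k+1}-\lambda\tilde h_k)=\sum_{k\ge1}(\mu_{k-1}-\lambda\mu_k)\tilde h_k-\lambda\mu_0\tilde h_0=(O(\varepsilon)+o(1))W.\tag{14}$$

Let $m\to\infty$ and then $\varepsilon\to0$, along subsequences. The averages converge to a non-zero point $(a,\xi,a',\xi')\in\mathcal K$. Put $b=\gamma(H_Fa+\xi)$ and $b'=\gamma(H_Ra'+\xi')$. The equalities of Lemma B.1 follow from (7) and (14). Its inequalities follow from $\langle a,\xi\rangle\le0$, $\langle a',\xi'\rangle\le0$ and the definition of curvature. The lemma forces the point to be zero. This contradiction proves (10).

*Step 4: item 1.* By (10), $e_k=O(\sigma^k)$ for every $\sigma>\sigma_0$. Let the superscript $>$ denote the spectral component for eigenvalues of modulus greater than $\sigma_0$, and set
$$w=h_0^>+\sum_{j\ge0}M^{-j-1}e_j^>.$$
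Then $h_k^>-M^kw=-\sum_{j\ge k}M^{k-1-j}e_j^>=O(\sigma^k)$. Iterating (9) forwards shows that the remaining component is also $O(\sigma^k)$. This is the stated expansion.

By the definition of $\rho$, the largest modulus of an eigenvalue represented in $w$ is $\rho$. All these moduli lie in $]\lambda_-,\lambda_+[$, so the eigenvalues are non-real. The steps $M^{k-1}(M-\mathrm{Id})w$ eventually have norm at least $\rho^k/C$, which gives the comparison of angles. On the non-real spectral subspace, $M$ has no real eigenvector. By compactness, $\angle(v,Mv)$ is bounded away from zero there.

*Step 5: items 2 and 3.* Under the hypothesis of item 2, the leading part of $M^kw$ is $\mathrm{Re}\big(\rho^ke^{ik\psi}(p-iq)\big)$, where $p-iq$ is an eigenvector. The vectors $p,q$ are independent, and the location of the spectrum lets us take $\psi\in]0,\pi/2[$. On their span, $M$ is a multiple of a rotation exactly when $p\perp q$ and $\|p\|=\|q\|$. In that case $\theta_k-\psi=O(\eta^k)$.

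Conversely, suppose that $\theta_k\to\theta$. Orient this plane so that $\det(v,Mv)>0$ for $v\neq0$. If $\bar v$ is a cluster point of $v_k/\|v_k\|$, the quadratic form
$$v\mapsto\sin\theta\,\langle v,Mv\rangle-\cos\theta\,\det(v,Mv)$$
vanishes at $\bar v$, $M\bar v$ and $M^2\bar v$. These span three distinct lines, so the form vanishes identically. Thus $M$ turns every vector of the plane by $\theta$, and is a multiple of a rotation there.

In item 3, $J_i=P_i$. Then $M$ is normal, and its non-real eigenvalues are $\cos\omega\,e^{\pm i\omega}$, where $\omega$ runs over the principal angles in $]0,\pi/2[$ between $T_R$ and $T_F$ [4]. Only one pair has modulus $\rho$. Its eigenvectors $p\mp iq$ are orthogonal, so $p\perp q$ and $\|p\|=\|q\|$. ∎

### C. Proof of Proposition IV.1

Let $S$ be closed and convex, and let $E$ be the subspace parallel to its affine hull. Every normal cone $\mathcal N_S(u)$, $u\in S$, has lineality space $E^\perp$. As $u\to\bar u$ in $S$,
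$$\mathrm{dist}(\zeta,\mathcal N_S(\bar u))=o\big(\mathrm{dist}(\zeta,E^\perp)\big)\quad\text{uniformly for }\zeta\in\mathcal N_S(u).\tag{15}$$
To see this, subtract from $\zeta$ its component in $E^\perp$, normalise, and use the closedness of the graph of $\mathcal N_S$.

In item 1, we have $a\in K$ and $\xi\in\mathcal N_C(x+a)$. The claim is then (15) with $S=C$.

In item 2, $\varphi$ is the support function of a closed convex set $S$. By the chain rule [17, Exercise 10.7], for $y$ near $x$,
$$\partial R(y)=\{\nabla f(y)+G'(y)^Tu:\ u\in S,\ G(y)\in\mathcal N_S(u)\}.$$
Write $B=G'(x)$ and $g=\nabla f(x)+B^T\bar u$. Take
$$K=B^{-1}\mathcal N_S(\bar u),\qquad H=\nabla^2\big(f+\langle\bar u,G\rangle\big)(x),$$
so that $T=B^{-1}E^\perp$.

Let $u$ represent $g+Ha+\xi\in\partial R(x+a)$, and put $\delta=\|(a,\xi)\|$. Injectivity of $B^T$ gives $u-\bar u=O(\delta)$. Hence $\xi=B^T(u-\bar u)+O(\delta^2)$, where $B^T(u-\bar u)\in K^\circ$. By surjectivity of $B$ and (15),
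$$\mathrm{dist}(a,K)\le C\,\mathrm{dist}\big(G(x+a),\mathcal N_S(\bar u)\big)+O(\delta^2)\le o(\mathrm{dist}(a,T))+O(\delta^2).$$

It remains to check the sign of $H$. For $a\in K$, choose a curve $y(t)=x+ta+O(t^2)$, $t\ge0$, with $G(y(t))=tBa$. Along it, $R=f+\langle\bar u,G\rangle$. The subgradient inequality at $x$ then gives $\langle Ha,a\rangle\ge0$. ∎

### D. Proof of Corollary II.4

The form $\langle g^\star,\cdot-x^\star\rangle$ is non-positive on $C_F$ and non-negative on $C_R$. If the first alternative fails, it vanishes on both sets. Proposition IV.1 then applies with zero curvatures. By Theorem II.3(3), it suffices to prove $\rho<1$.

In the notation of (7), $b_k\in\mathcal N_{C_F}(x^\star+a_k)$, $b_k'\in\mathcal N_{C_R}(x^\star+a_k')$, and
$$v_{k+1}=a_k'-a_k=-(b_k+b_k').$$

We first show that $\|b_k\|\le C\|v_{k+1}\|$ for large $k$. Otherwise, along a subsequence, $b_k/\|b_k\|\to b$ and $b_k'/\|b_k\|\to-b$. Then $b\in\mathcal N_{C_F}(x^\star)$ and $-b\in\mathcal N_{C_R}(x^\star)$, so $\langle b,a_j\rangle\le0\le\langle b,a_j'\rangle$ for all $j$. Hence $\langle b,h_j\rangle$ is non-decreasing with limit zero. It follows that $\langle b,b_k\rangle=\langle b,h_{k+1}-a_k'\rangle\le0$, a contradiction.

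Firm non-expansiveness of the DR operator [8] gives
$$\|v_{i+1}-v_i\|^2\le\|v_i\|^2-\|v_{i+1}\|^2.\tag{16}$$
Let $k$ be large, $l=k+j$, $\delta=\|v_{k+1}\|$ and $\delta'=\|v_{l+1}\|\le\delta$. Both $a_k-a_l$ and $a_k'-a_l'$ equal $h_k-h_l+O(\delta)$, uniformly in $j$. Adding the normal cone inequalities $\langle b_l,a_k-a_l\rangle\le0$ and $\langle b_l',a_k'-a_l'\rangle\le0$ therefore yields
$$\sum_{i=k+1}^l\langle v_{l+1},v_i\rangle\le C_0\delta^2,$$
with $C_0$ independent of $j$ and $k$.

By (16) and Cauchy–Schwarz, $\|v_{l+1}-v_i\|^2\le j(\delta^2-\delta'^2)$. Each term of the sum is thus at least $\delta'^2-\frac j2(\delta^2-\delta'^2)$, and
$$\delta'^2\le\frac{j/2+C_0/j}{j/2+1}\,\delta^2.$$
Fixing $j>C_0$ shows that $\|v_k\|$ decays geometrically. Hence $\rho<1$. ∎

### E. Proof of Corollary III.1

Let $c=(0,\rho^2)$ for FB and $c=(2\rho\cos\psi,-\rho^2)$ for DR. In both cases $c_1+c_2\ne1$. By Appendices A and B, the norms $\|h_k\|$ and $\|v_k\|$ are comparable to $\rho^k$, and
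$$h_k-c_1h_{k-1}-c_2h_{k-2}=O(\eta^k\rho^k).$$
The same estimate holds for $v_k$.

Since $\sin\theta_k$ is eventually bounded away from zero, the smallest singular value of $[v_{k-1},v_{k-2}]$ is at least $\rho^k/C$. Therefore $c_k-c=O(\eta^k)$. Substituting in the definition of $y_k$ gives $y_k-z^\star=O(\eta^k\rho^k)$. ∎
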